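# When Robustness Is Regularization: An Exact Condition Beyond Rectangular Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Markov decision process (MDP) with an $s$-rectangular uncertainty set can be solved by adding a policy- and value-dependent regularizer to the nominal Bellman equation. This equivalence is known when the uncertainty is independent across states and the perturbed kernels are nonnegative. We drop both requirements and find its exact scope. For any compact convex set of rewards and transitions with well-defined returns, a regularizer recovering the robust value function exists if and only if the attainable occupancy measures, paired with their reward deviations, form a convex set. The regularizer is then unique, and it reduces to the known support function in the rectangular case. We compute it in closed form for a Euclidean ball that couples all rewards and transitions, and for factor models with signed loadings. For rectangular $\ell_p$ balls, we give the critical radius below which the twice regularized (R²) equation is exact and above which no regularizer is. This radius is positive for every nominal kernel, whereas earlier conditions allow only radius zero for sparse kernels. The convexity condition also yields stationary optimal policies and, over polytopes, robust policy evaluation in randomized polynomial time.

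**Keywords:** robust Markov decision processes, regularization, non-rectangular uncertainty, occupancy measures, variational inequalities

## 1 Introduction

A policy optimized for an estimated MDP may perform poorly when the estimate is wrong. Robust MDPs guard against this by evaluating each policy under the worst model in an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). The protection has a computational price: evaluating a single policy over a polytope of kernels is strongly NP-hard (Wiesemann et al., 2013). Regularized MDPs, in contrast, keep one model and only modify its Bellman equation (Geist et al., 2019).

Derman et al. (2021, 2023) connected the two settings. For an $s$-rectangular set around a nominal model $(P_0,r_0)$, their main result (2023, Thm. 2) identifies the robust value function of a policy $\pi$ with the solution of

$$\max_v\ \langle v,\mu_0\rangle\quad\text{s.t.}\quad v(s)\le T^\pi_{(P_0,r_0)}v(s)-\sigma_{\mathcal R_s}(-\pi_s)-\sigma_{\mathcal P_s}(-\gamma v\cdot\pi_s)\quad\forall s. \tag{1}$$

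For norm balls the support functions are explicit, and they define the R² Bellman operators.

Two hypotheses limit this result. The first is rectangularity. It has been removed when only the reward is uncertain (Gadot et al., 2024). For uncertain transitions, Grand-Clément et al. (2024) showed that the robust Bellman operator is correct in general only for sets that give the same returns as their rectangular extension. The second hypothesis is nonnegativity of the perturbed kernels, which makes the operators monotone. For balls, it bounds the radius by the smallest nominal transition probability, and that probability is zero in a sparse model.

We ask when *some* regularizer recovers the robust value function, and answer with a necessary and sufficient condition. Our contributions are the following.

(i) We prove that an exact regularizer exists if and only if the occupancy set is convex. We show that it is unique and express it through the support function of the uncertainty set. Statement (1) is a special case (Sec. 3).

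(ii) We obtain explicit regularizers for non-rectangular transition uncertainty, including sets whose robust return is arbitrarily far from that of their rectangular extension (Secs. 3.2 and 4).

(iii) We determine the exact radius of validity of R² regularization (Sec. 5).

(iv) We show that the condition implies stationary optimal policies and tractable evaluation, and we give a geometrically convergent planning method for signed factor models (Sec. 6).

## 2 Preliminaries

### 2.1 Notations

The support function of a set $C$ is $\sigma_C(y)=\max_{x\in C}\langle x,y\rangle$. We write $e_s$ for a standard basis vector and $\mathbb 1$ for the all-ones vector. Inequalities, absolute values and $\ell_p$ norms of arrays are entrywise, and $q$ is the conjugate exponent of $p$.

The state and action spaces $\mathcal S,\mathcal A$ are finite, and $\mathcal X=\mathcal S\times\mathcal A$. In a ball of transition perturbations, each row lies in a subspace $L$. This is either $\mathbb R^{\mathcal S}$, as in Derman et al. (2023), or $\mathbb 1^\perp$, as in Kumar et al. (2022). We set

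$$B=\{k\in L:\|k\|_p\le1\},\qquad N(v)=\sigma_B(v).$$

Thus $N(v)=\|v\|_q$ in the first case and $N(v)=\min_c\|v-c\mathbb 1\|_q$ in the second.

### 2.2 Robust MDPs

Fix a discount factor $\gamma\in(0,1)$, an initial distribution $\mu_0>0$ and a nominal kernel $P_0$. The nominal reward is $r_0\in\mathbb R^{\mathcal X}$. Policies are stationary unless stated otherwise, and a superscript $\pi$ on a reward or kernel denotes averaging over actions.

The uncertainty set $\mathcal U$ is a nonempty compact convex set of perturbations $u=(P,r)\in\mathbb R^{\mathcal X\times\mathcal S}\times\mathbb R^{\mathcal X}$. The perturbation $u$ gives the model $(P_0+P,r_0+r)$, which stays fixed over time. No product structure is imposed. We call $\mathcal U$ *stochastic* if every $P_0+P$ is a transition kernel. We also allow other sets, in order to cover the balls behind R² regularization. Define

$$A^\pi_u=I-\gamma(P_0+P)^\pi,\qquad z^\pi_u(v)=r^\pi+\gamma P^\pi v,$$
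$$T_0^\pi v=r_0^\pi+\gamma P_0^\pi v,\qquad T^\pi_uv=T_0^\pi v+z_u^\pi(v).$$

The subscript $0$ refers to the nominal model. Unless stated otherwise, we make the following assumption for the policy under study. It says that returns are defined, and it holds for every stochastic set.

**Assumption 1 (Well-posedness).** $A_u^\pi$ is invertible for all $u\in\mathcal U$.

The value function, occupancy measure and return under $u$ are

$$v_u^\pi=(A^\pi_u)^{-1}(r_0+r)^\pi,\qquad d_u^\pi=(A^\pi_u)^{-\top}\mu_0,\qquad \rho(\pi,u)=\langle\mu_0,v_u^\pi\rangle .$$

For stochastic sets, $d_u^\pi\ge\mu_0>0$. The definitions give the performance difference identity

$$\rho(\pi,u)-\langle\mu_0,v\rangle=\langle d_u^\pi,\,T_u^\pi v-v\rangle\qquad\forall v\in\mathbb R^{\mathcal S}. \tag{2}$$

The robust return is $\rho_{\mathcal U}(\pi)=\min_{u\in\mathcal U}\rho(\pi,u)$, and any minimizer is a *worst-case model*. As in Gadot et al. (2024), a *robust value function* is the value function of a worst-case model. For a stochastic $s$-rectangular set, it is unique and equals the usual statewise minimum.

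### 2.3 Twice regularized MDPs

A *regularizer* for $\pi$ assigns a nonempty set $\Omega^\pi(v)\subseteq\mathbb R^{\mathcal S}$ to each $v\in\mathbb R^{\mathcal S}$. Like the regularizer in (1), it does not depend on $r_0$. It may depend arbitrarily on all other data. Set values account for ties between worst-case models, and we identify singletons with vectors. The twice regularized Bellman equation is

$$v\in T_0^\pi v-\Omega^\pi(v). \tag{3}$$

**Definition 1.** A regularizer is *sound* if, for every $r_0$, each solution of (3) is a robust value function. It is *exact* if, for every $r_0$, the solutions of (3) are precisely the robust value functions.

## 3 General robust MDPs

### 3.1 Robust and regularized MDPs: the exact equivalence

The *occupancy set* of $\pi$ records the occupancy measures that Nature can induce, along with upper bounds on the associated reward deviation:

$$\mathcal E^\pi=\{(d_u^\pi,c):\ u=(P,r)\in\mathcal U,\ c\ge\langle d_u^\pi,r^\pi\rangle\}.$$

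When rewards are certain, $\mathcal E^\pi$ is convex exactly when $\mathcal O^\pi=\{d_u^\pi:u\in\mathcal U\}$ is.

Under rectangularity, one perturbation minimizes all coordinates of $z_u^\pi(v)$ at once. In general we ask for less. A perturbation only has to beat each competitor on average, under that competitor's own occupancy measure:

$$M^\pi(v)=\{u^*\in\mathcal U:\ \langle d_u^\pi,\,z_u^\pi(v)-z_{u^*}^\pi(v)\rangle\ge0\ \ \forall u\in\mathcal U\}.$$

This set is compact, convex and independent of $r_0$. Our main result is proved in Appx. A.1.

**Theorem 1 (General equivalence).** *For any policy $\pi$, the following are equivalent:*

*(a) $\mathcal E^\pi$ is convex;*

*(b) $M^\pi(v)\neq\emptyset$ for all $v$;*

*(c) an exact regularizer exists;*

*(d) a sound regularizer exists.*

*In that case the exact regularizer is unique and equals*

$$\Omega^\pi_{\mathcal U}(v)=\{-z_u^\pi(v):u\in M^\pi(v)\}.$$

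*A regularizer $\Omega^\pi$ is then sound if and only if $\Omega^\pi(v)\subseteq\Omega^\pi_{\mathcal U}(v)$ for all $v$.*

The negative direction assumes no continuity, convexity or computability of the regularizer. If $\mathcal E^\pi$ is not convex, every regularizer produces a wrong solution for some nominal reward.

To compute $\Omega_{\mathcal U}^\pi$, write $[d\cdot\pi](s,a)=d(s)\pi_s(a)$ and define

$$\Phi^\pi(d,v)=\max_{u\in\mathcal U}\,-\langle d,z_u^\pi(v)\rangle=\sigma_{\mathcal U}\big(-\gamma(d\cdot\pi)\otimes v,\ -d\cdot\pi\big).$$

The next result is proved in Appx. A.2.

**Proposition 1.** *Suppose that $\mathcal E^\pi$ is convex.*

*(i) For every $v$, the regularized flow equation*

$$d\in\mu_0+\gamma(P_0^\pi)^\top d-\partial_v\Phi^\pi(d,v) \tag{4}$$

*has a solution. If $\Phi^\pi(\cdot,v)$ is differentiable at each point of $\mathcal O^\pi$, then $\Omega_{\mathcal U}^\pi(v)=\nabla_d\Phi^\pi(d,v)$ for any solution $d$.*

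*(ii) If $d_u^\pi>0$ for all $u\in\mathcal U$, the robust value functions are precisely the optimal solutions of*

$$\max_v\ \langle v,\mu_0\rangle\quad\text{s.t.}\quad v\le T_0^\pi v-\omega\ \text{ for some }\omega\in\Omega_{\mathcal U}^\pi(v).$$

Consider a stochastic set $\mathcal U=\times_s(\mathcal P_s\times\mathcal R_s)$. The statewise minimizer of $z_u^\pi(v)$ lies in $M^\pi(v)$, so Thm. 1 applies. For $d>0$,

$$\Phi^\pi(d,v)=\sum_sd(s)\big[\sigma_{\mathcal R_s}(-\pi_s)+\sigma_{\mathcal P_s}(-\gamma v\cdot\pi_s)\big].$$

The gradient in $d$ is constant, and Prop. 1(ii) becomes (1). Convexity of $\mathcal U$ is no restriction in this case, because convexifying each factor changes neither the support functions nor the robust value.

When only rewards are uncertain, $\mathcal E^\pi$ is a half-line. An exact regularizer therefore exists for any coupling of the rewards.

### 3.2 Coupled Euclidean balls

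We now give Nature a single budget for all states and actions (see Appx. A.3 for the proof).

**Corollary 1.** *Let $p=2$.*

*(i) Let $\mathcal U=\{(\alpha^PX,\alpha^rY): X(\cdot|s,a)\in L\ \forall(s,a),\ \|X\|_2^2+\|Y\|_2^2\le1\}$, and set $\kappa(v)=\sqrt{(\alpha^r)^2+(\gamma\alpha^PN(v))^2}$. Then an exact regularizer exists. It vanishes where $\kappa(v)=0$, and elsewhere*

$$\Omega^\pi_{\mathcal U}(v)(s)=\kappa(v)\,\frac{d(s)\|\pi_s\|_2^2}{\|d\cdot\pi\|_2},\qquad d=d_0^\pi-t\,(A_0^\pi)^{-\top}\nabla\kappa(v),$$

*where $t$ is any nonnegative root of the scalar quadratic equation $t^2=\|d\cdot\pi\|_2^2$.*

*(ii) Let $\mathcal U=\mathcal P\times\{r:\|r\|_2\le\alpha^r\}$ be stochastic, with $\alpha^r>0$. If $\mathcal O^\pi$ has more than one point, no sound regularizer exists.*

The formula in (i) uses only the nominal model and one quadratic equation. With $\alpha^P=0$, it is the Euclidean frequency regularizer of Gadot et al. (2024). Part (ii) shows that the type of coupling matters. A joint budget for rewards and transitions always admits an exact regularizer, while separate budgets fail however small they are.

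## 4 Robust MDPs with signed factors

Uncertainty often comes from a few parameters that affect many states, possibly in opposite directions. A *factor set* consists of all perturbations

$$P(\cdot|s,a)=\sum_{i=1}^m\phi_i(s,a)\,\theta_i,\qquad r(s,a)=\sum_{i=1}^m\phi_i(s,a)\,\xi_i,\qquad(\theta_i,\xi_i)\in K_i.$$

Each $K_i\subset\mathbb R^{\mathcal S}\times\mathbb R$ is compact, convex and not a singleton. The loadings $\phi_i\in\mathbb R^{\mathcal X}$ may have either sign. The $r$-rectangular sets of Goyal and Grand-Clément (2023) have nonnegative loadings.

Define the *exposure* to factor $i$ and its penalty by

$$y_i(\pi,u)=\langle d_u^\pi,\phi_i^\pi\rangle,\qquad\omega_i(v)=\sigma_{K_i}(-\gamma v,-1).$$

The signs of the exposures decide whether the natural regularizer works (see Appx. B).

**Theorem 2 (Signed factors).** *The regularizer $\Omega^\pi(v)=\sum_i\omega_i(v)\phi_i^\pi$ is sound if and only if $y_i(\pi,u)\ge0$ for all $i$ and $u$. If all these exposures are positive, the regularizer is exact and the robust value function is unique. It is then the only optimal $v$ in the convex program*

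$$\max_{v,\zeta}\ \langle v,\mu_0\rangle\quad\text{s.t.}\quad v=T_0^\pi v-\sum_i\zeta_i\phi_i^\pi,\qquad\zeta_i\ge\omega_i(v)\ \ \forall i. \tag{5}$$

Replacing $(\phi_i,K_i)$ by $(-\phi_i,-K_i)$ leaves $\mathcal U$ unchanged, so it suffices that each exposure keep one sign. By continuity, this holds for all sufficiently small perturbations whenever the nominal exposures are nonzero. It can also hold for large sets.

**Example 1.** Take two states and one action. The chain switches state with an unknown probability $\frac12+\tau$, where $|\tau|\le\frac12$. This is a stochastic factor set with $\phi=(1,-1)$, $\theta=\tau(-1,1)$ and $\xi=0$. If $\delta=\mu_0(1)-\mu_0(2)>0$, the exposure is $\delta/(1+2\gamma\tau)>0$. Hence

$$\Omega(v)=\tfrac\gamma2\,|v(1)-v(2)|\,(1,-1)$$

is exact. For $r_0=(1,-1)$, Eq. (3) gives $v=(1,-1)/(1+\gamma)$ and the robust return $\delta/(1+\gamma)$. Applying (1) to the rectangular extension gives $\delta-\gamma/(1-\gamma)$, which tends to $-\infty$ as $\gamma\to1$.

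## 5 The critical radius of R² MDPs

We return to the $s$-rectangular balls

$$\mathcal U=\times_s\big\{(P_s,r_s):\ P(\cdot|s,a)\in L\ \forall a,\ \ \|P_s\|_p\le\alpha_s^P,\ \ \|r_s\|_p\le\alpha^r_s\big\}$$

and their R² regularizer $\Omega^\pi_{\mathrm R^2}(v)(s)=\|\pi_s\|_q\big(\alpha_s^r+\gamma\alpha_s^PN(v)\big)$.

The bounded-radius assumption of Derman et al. (2023) requires $\alpha_s^P\le x^\top P_0(\cdot|s,\cdot)x'$ for all nonnegative Euclidean unit vectors $x,x'$. Such vectors have $\ell_1$ norm at least one, so this says that $\alpha_s^P\le\min_{a,s'}P_0(s'|s,a)$. One zero entry therefore forces $\alpha_s^P=0$. Requiring the ball to contain only valid kernels has the same effect.

Fix $\pi$. Set $D=(A_0^\pi)^{-1}$, $d_0=d_0^\pi$, $b(s)=\alpha_s^P\|\pi_s\|_q$, and

$$\Lambda=\gamma\max_s\,N\!\Big(Db-\frac{\langle d_0,b\rangle}{d_0(s)}\,De_s\Big).$$

The following two results are proved in Appx. C.

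**Theorem 3 (Critical radius).** *Let $1<p<\infty$, $\dim L\ge2$ and $\alpha_s^P>0$ for all $s$.*

*(i) Asm. 1 implies $\gamma N(Db)<1$. Conversely, Asm. 1 holds if $\gamma N(Db)<1$ and $\Lambda<1$.*

*(ii) Under Asm. 1, $\Omega^\pi_{\mathrm R^2}$ is sound if $\Lambda\le1$, and exact if $\Lambda<1$.*

*(iii) Under Asm. 1, no sound regularizer exists if $\Lambda>1$.*

Both $\Lambda$ and $N(Db)$ are finite and scale linearly with the transition radii. The equivalence thus holds on a positive range of radii for every nominal kernel, including deterministic ones. In this range the ball may contain kernels with negative entries, but all its occupancy measures remain nonnegative.

The threshold has a probabilistic meaning. Let $h_s(s')$ be the expected time to reach $s$ from $s'$ in the restarted chain $\gamma P_0^\pi+(1-\gamma)\mathbb 1\mu_0^\top$, with $h_s(s)=0$.

**Corollary 2.** *In Thm. 3, let $L=\mathbb 1^\perp$, let $\pi$ be deterministic and let $\alpha_s^P=\alpha$ for all $s$. Then $N(Db)=0$ and $\Lambda=\alpha/\alpha^*$, where*

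$$\alpha^*=\frac1{\gamma\max_sN(h_s)}.$$

## 6 Planning

The proofs for this section are in Appx. D.

### 6.1 Optimal policies and robust evaluation

Without rectangularity, optimal robust policies may need memory (Wiesemann et al., 2013). Convexity of the occupancy sets rules this out.

**Theorem 4 (Optimal policy).** *Suppose that for every stationary $\pi$, Asm. 1 holds, $\mathcal E^\pi$ is convex, and $d_u^\pi\ge0$ for all $u$. Then for every $r_0$ there are a stationary $\pi^*$ and a model $u^*\in\mathcal U$ such that*

$$\rho(\pi,u^*)\le\rho(\pi^*,u^*)\le\rho(\pi^*,u)\qquad\forall\pi,\ \forall u\in\mathcal U.$$

*If $\mathcal U$ is stochastic, the first inequality also holds for history-dependent $\pi$.*

Definition 1 allows arbitrary maps, so one might suspect that an exact regularizer could hide an NP-hard problem. The next result shows that its existence alone makes evaluation tractable.

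**Theorem 5 (Evaluation).** *Let $\mathcal U$ be a stochastic polytope given by linear inequalities, and let all data be rational. If $\pi$ admits a sound regularizer, a randomized algorithm finds, with probability at least $2/3$, a model $u\in\mathcal U$ with $\rho(\pi,u)\le\rho_{\mathcal U}(\pi)+\epsilon$. It does not need the regularizer. Its running time is polynomial in $\log(1/\epsilon)$ and in the bit size of the input, which includes $\gamma$.*

### 6.2 Planning with signed factors

For stochastic factor sets, planning reduces to a sequence of ordinary MDPs, in the manner of Hoffman and Karp (1966).

> **Algorithm 1.** Choose any $u_1\in\mathcal U$. For $k=1,2,\dots$:
> 1. Compute the optimal value function $v_k$ and a deterministic optimal policy $\pi_k$ of the model $u_k$.
> 2. Define $u_{k+1}$ by minimizing $\xi_i+\gamma\langle\theta_i,v_k\rangle$ over each $K_i$.

Let $\underline y_i$ and $\overline y_i$ be the minimum and maximum of $y_i(\pi,u)$ over stationary policies and models. Let $\rho^*$ be the optimal robust return over all history-dependent policies.

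**Theorem 6 (Convergence).** *Let $\mathcal U$ be a stochastic factor set with $\underline y_i>0$ for all $i$, and set $\eta=\min_i\underline y_i/\overline y_i$. Then*

$$\rho^*-\rho_{\mathcal U}(\pi_k)\le\eta^{-1}(1-\eta)^{k-1}\big(\langle\mu_0,v_1\rangle-\rho^*\big).$$

*In particular, the deterministic policy $\pi_k$ is optimal for all large $k$.*

The hypothesis involves all policies and models, but $m$ convex programs suffice to check it. They can be written as linear programs when the $K_i$ are polytopes.

**Proposition 2.** *For a stochastic factor set, all $\underline y_i$ are positive if and only if all exposures are positive at one pair $(\pi,u)$ and, for each $i$, the following program has a positive value:*

$$\max_{v,\zeta}\ \langle v,\mu_0\rangle\quad\text{s.t.}\quad\begin{cases}v(s)\le\phi_i(s,a)+\gamma\langle P_0(\cdot|s,a),v\rangle-\sum_j\phi_j(s,a)\zeta_j&\forall(s,a),\\ \zeta_j\ge\sigma_{K_j}(-\gamma v,0)&\forall j.\end{cases}$$

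*In that case the value equals $\underline y_i$.*

## 7 Related Work

Policy regularization was related to reward robustness by Husain et al. (2021) and Eysenbach and Levine (2022). Derman et al. (2021, 2023) introduced value regularization for uncertain transitions, and Kumar et al. (2022) added the constraint that rows sum to one. Those two lines of work on transitions assume rectangularity. Gadot et al. (2024) obtained a regularized Bellman equation for coupled reward balls with a known kernel. These results give sufficient conditions for particular families, whereas Thm. 1 characterizes all well-posed compact convex sets.

Goyal and Grand-Clément (2023) solve factor models with nonnegative loadings. Grand-Clément et al. (2024) characterize the sets for which the statewise robust Bellman operator is correct for all policies, rewards, discount factors and initial distributions; see also Grand-Clément (2026, Sec. 3.5). Such sets, including the $r$-rectangular ones, have the same robust returns as their rectangular extension. Example 1 is consistent with this because we fix $\gamma$ and $\mu_0$ and allow a different operator.

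For general coupled sets, Li et al. (2023) study gradient methods, and Kitamura et al. (2026) give hardness results and sufficient conditions for subgradient dominance. Kumar et al. (2025) express the robust return over a coupled $\ell_p$ ball of valid kernels as a fractional program over rank-one perturbations, and solve it in polynomial time for $p=1$. Cor. 1 instead gives a closed-form Bellman equation for $p=2$, with rewards included in the ball. The rank-one computation in Appx. C follows Kumar et al. (2023, 2025).

Several of our tools come from other fields. The set $M^\pi(v)$ is the solution set of a variational inequality in the sense of Minty (1962), and solvability of such inequalities is known to be tied to generalized monotonicity (Daniilidis and Hadjisavvas, 1999). The set $\mathcal O^\pi$ is the solution set of an uncertain linear system. Its description in Appx. C is of the type given by Oettli and Prager (1964). Convexity of such sets was characterized for interval systems by Rohn (1990) and Tanaka (1993). Their ellipsoidal shape under unstructured norm-bounded perturbations, which we reprove for Cor. 1, is also known (see Calafiore and El Ghaoui, 2004). Hitting times govern the sensitivity of stationary distributions in Cho and Meyer (2000), and Cor. 2 parallels that bound.

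## 8 Conclusion and future work

Robustness is equivalent to policy and value regularization exactly when the occupancy set is convex. Rectangular stochastic sets meet this condition, as do joint Euclidean balls and factor sets whose exposures keep their sign. For rectangular $\ell_p$ balls, the condition becomes an explicit bound on the radius.

In this generality, the regularizer may depend on $\mu_0$, and we do not claim that the regularized operator is a contraction. Thm. 5 assumes convexity of the occupancy set without testing it, and our planning algorithm covers only factor sets. The complexity of recognizing convexity, and of computing the saddle point of Thm. 4, remains open. Model-free learning with these regularizers is another natural direction.

---

## Appendix

Besides the minimax theorem for biaffine functions on compact convex sets, we use three standard results.

**Kakutani's theorem** (Kakutani, 1941). A correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself, with closed graph and nonempty convex values, has a fixed point.

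**Schwartz–Zippel lemma** (Schwartz, 1980). Let the variables of a nonzero polynomial of degree at most $\ell$ be drawn independently and uniformly from a finite set $F$. The polynomial vanishes with probability at most $\ell/|F|$.

**Optimization from membership** (Grötschel et al., 1988, Sec. 4.3). Let a compact convex set be given by a membership oracle, a ball that it contains and a ball that contains it. A rational point of the set minimizing a rational linear function to accuracy $\epsilon$ can be found in oracle time polynomial in the dimension, the bit size of these data and $\log(1/\epsilon)$. (The cited algorithm returns a nearly feasible point. A small contraction toward the center of the inner ball makes it feasible.)

When the policy is fixed, we omit it from $A_u,T_u,z_u,d_u,v_u,\rho,M,\Phi,\Omega,\mathcal E$ and $\mathcal O$.

## A General robust MDPs

### A.1 Proof of Theorem 1

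Applying (2) with $v=v_{u^*}=T_{u^*}v$ gives $\rho(u)-\rho(u^*)=\langle d_u,z_u(v)-z_{u^*}(v)\rangle$. Hence

$$u^*\text{ is a worst-case model}\iff u^*\in M(v_{u^*}). \tag{6}$$

For each $v$, define the affine function $\ell_v(d,c)=c+\langle A_0^\top d-\mu_0,v\rangle$. The relation $d=d_u$ is equivalent to $A_0^\top d-\mu_0=\gamma(P^\pi)^\top d$. Writing $c_u=\langle d_u,r^\pi\rangle$, we get

$$\ell_v(d_u,c_u)=\langle d_u,z_u(v)\rangle. \tag{7}$$

*(a) ⇒ (b).* Let $G$ be the convex hull of $\{(d_u,c_u):u\in\mathcal U\}$. It is compact, and (a) gives $G\subseteq\mathcal E$. The function

$$f((d,c),u)=\ell_v(d,c)-\langle d,z_u(v)\rangle$$

is affine in each argument. Every $(d,c)\in G$ satisfies $d=d_u$ and $c\ge c_u$ for some $u$, and then $f((d,c),u)\ge0$ by (7). Thus $\min_G\max_{\mathcal U}f\ge0$. By the minimax theorem, a single $u^*$ satisfies $f(\cdot,u^*)\ge0$ on $G$. Evaluating at $(d_u,c_u)$ and using (7) shows that $u^*\in M(v)$.

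*(b) ⇒ (a).* Suppose that $(d,c)\in\operatorname{conv}\mathcal E\setminus\mathcal E$. The set

$$C=\{(\gamma(P^\pi)^\top d,\ \langle d,r^\pi\rangle+\tau):(P,r)\in\mathcal U,\ \tau\ge0\}$$

is closed and convex, being a compact convex set plus a ray. Since $(d,c)\notin\mathcal E$, it does not contain $(A_0^\top d-\mu_0,c)$. Strict separation gives $v$ and $\lambda\ge0$ with

$$\langle A_0^\top d-\mu_0,v\rangle+\lambda c<\min_{(P,r)\in\mathcal U}\langle d,\gamma P^\pi v+\lambda r^\pi\rangle.$$

Both sides are continuous in $\lambda$. We may therefore take $\lambda>0$ and rescale $(v,\lambda)$ so that $\lambda=1$. Then

$$\ell_v(d,c)<\langle d,z_u(v)\rangle\qquad\forall u\in\mathcal U. \tag{8}$$

Pick $u^*\in M(v)$. By (7), the affine inequality $\ell_v(d',c')\ge\langle d',z_{u^*}(v)\rangle$ holds on $\mathcal E$, hence on its convex hull. This contradicts (8).

*(b) ⇒ (c).* By (b), $\Omega_{\mathcal U}$ has nonempty values. A vector $v$ solves (3) with $\Omega_{\mathcal U}$ if and only if $v=T_uv$ for some $u\in M(v)$. Equivalently, $v=v_u$ for some $u\in M(v_u)$. By (6), these are precisely the robust value functions.

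*(c) ⇒ (d)* is immediate.

*(d) ⇒ (b).* Let $\Omega$ be sound, and take any $v$ and $\omega\in\Omega(v)$. Choose the action-independent reward with $r_0^\pi=A_0v+\omega$. Then $v=T_0v-\omega$, so $v=v_u$ for a worst-case model $u$. By (6), $u\in M(v)$. Moreover $\omega=T_0v-v=-z_u(v)$.

The last argument also shows that every sound regularizer is contained in $\Omega_{\mathcal U}$. Conversely, shrinking the values of $\Omega_{\mathcal U}$ preserves soundness. Finally, let $\Omega$ be exact and $\omega\in\Omega_{\mathcal U}(v)$. For $r_0^\pi=A_0v+\omega$, the vector $v$ is a robust value function, so $\omega=T_0v-v\in\Omega(v)$. Hence $\Omega=\Omega_{\mathcal U}$. ∎

### A.2 Proof of Proposition 1

*(i)* Let $\mathcal U(d,v)$ be the set of maximizers defining $\Phi(d,v)$. It is convex, so the subdifferential formula for a maximum of affine functions gives

$$\partial_v\Phi(d,v)=\{-\gamma(P^\pi)^\top d:(P,r)\in\mathcal U(d,v)\},\qquad\partial_d\Phi(d,v)=\{-z_u(v):u\in\mathcal U(d,v)\}.$$

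Thus $d$ solves (4) if and only if $d=d_u$ for some $u\in\mathcal U(d,v)$.

Take $u^*\in M(v)$ and $u\in\mathcal U$, and let $u_\tau=u^*+\tau(u-u^*)$ for $\tau\in(0,1]$. The definition of $M(v)$ gives $\langle d_{u_\tau},z_u(v)-z_{u^*}(v)\rangle\ge0$. Letting $\tau\to0$ shows that $u^*\in\mathcal U(d_{u^*},v)$. Hence $d_{u^*}$ solves (4).

Now let $d=d_u$ with $u\in\mathcal U(d,v)$ be any solution. Every $u^*\in M(v)$ satisfies $\langle d,z_{u^*}(v)\rangle\le\langle d,z_u(v)\rangle$, so $u^*\in\mathcal U(d,v)$. Therefore $\emptyset\ne\Omega_{\mathcal U}(v)\subseteq\partial_d\Phi(d,v)$. Under differentiability, the last set is a singleton.

*(ii)* If $v$ is feasible, then $v\le T_{u^*}v$ for some $u^*\in M(v)$. For a worst-case model $u$, Eq. (2) gives

$$\rho_{\mathcal U}-\langle\mu_0,v\rangle=\langle d_u,z_u(v)-z_{u^*}(v)\rangle+\langle d_u,T_{u^*}v-v\rangle.$$

Both terms are nonnegative. Robust value functions are feasible by Thm. 1 and have objective $\rho_{\mathcal U}$, so they are optimal. Conversely, both terms vanish for an optimal $v$. Since $d_u>0$, this forces $v=T_{u^*}v$. Hence $v$ solves (3) and is a robust value function. ∎

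### A.3 Proof of Corollary 1

*(i)* Fix $d$. As $(X,Y)$ ranges over the unit ball, the pair

$$\sum_{s,a}d(s)\pi_s(a)\,\big(X(\cdot|s,a),\,Y(s,a)\big)$$

ranges over the Euclidean ball of radius $\|d\cdot\pi\|_2$ in $L\times\mathbb R$. One inclusion is the Cauchy–Schwarz inequality, and rank-one choices give the other. It follows that $\Phi(d,v)=\kappa(v)\|d\cdot\pi\|_2$.

Let $d[k]=d_0+\gamma\alpha^PA_0^{-\top}k$. By the same observation, $\{(d_u,c_u):u\in\mathcal U\}$ is the image of

$$Q=\{(k,\tau)\in L\times\mathbb R:\ \|k\|_2^2+\tau^2-\|d[k]\cdot\pi\|_2^2\le0\}$$

under the affine map $(k,\tau)\mapsto(d[k],\alpha^r\tau)$. On $Q$, the vector $d[k]$ lies in the compact set $\mathcal O$, so $Q$ is bounded. A quadratic function with a nonempty bounded sublevel set has no direction of negative curvature. Hence $Q$ is convex, and so is $\mathcal E$.

Occupancy measures are nonzero, so $\Phi(\cdot,v)$ is differentiable on $\mathcal O$ and Prop. 1(i) applies. The gradient in $d$ is the stated expression, and it is zero when $\kappa(v)=0$. When $\kappa(v)>0$, Eq. (4) reads $A_0^\top d=\mu_0-t\nabla\kappa(v)$ with $t=\|d\cdot\pi\|_2$.

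*(ii)* Here $\mathcal E=\{(d,c):d\in\mathcal O,\ c\ge-\alpha^r\|d\cdot\pi\|_2\}$. Two distinct points $d_1,d_2\in\mathcal O$ have the same total mass $1/(1-\gamma)$, so $d_1\cdot\pi$ and $d_2\cdot\pi$ are not parallel. By the strict triangle inequality, the midpoint of the two points $(d_j,-\alpha^r\|d_j\cdot\pi\|_2)$ is not in $\mathcal E$. Thm. 1 gives the claim. ∎

## B Signed factors: proof of Theorem 2

We identify a model with a choice of its parameters in $\prod_iK_i$. Define the slacks

$$g_i(u,v)=\xi_i+\gamma\langle\theta_i,v\rangle+\omega_i(v)\ge0.$$

For each $v$, some $u$ makes all slacks vanish. We have

$$T_uv=T_0v-\Omega(v)+\sum_ig_i(u,v)\phi_i^\pi. \tag{9}$$

*Existence.* Apply Kakutani's theorem to $u\mapsto\{u':g_i(u',v_u)=0\ \forall i\}$. For every $r_0$, it gives a model $\bar u$ with $g_i(\bar u,v_{\bar u})=0$ for all $i$. By (9), $v_{\bar u}$ solves (3).

*Sufficiency.* Let $(v,\zeta)$ be feasible for (5). By (2) and (9),

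$$\rho(u)-\langle\mu_0,v\rangle=\sum_iy_i(u)\,\big[g_i(u,v)+\zeta_i-\omega_i(v)\big], \tag{10}$$

and each bracket is nonnegative. With nonnegative exposures, this gives $\langle\mu_0,v\rangle\le\rho_{\mathcal U}$. A solution $v$ of (3) is feasible with $\zeta_i=\omega_i(v)$, and it equals $v_u$ for any $u$ with zero slacks. That model is therefore worst-case. This proves soundness, and shows that (5) has value $\rho_{\mathcal U}$.

Suppose that the exposures are positive. For any optimal $(v,\zeta)$ and any worst-case $u$, all brackets in (10) vanish. Then $T_uv=v$, so $v=v_u$. This proves both uniqueness claims. Exactness follows from soundness, existence and uniqueness.

*Necessity.* Suppose that $\Omega$ is sound and that $y_i$ takes a negative value. Let $r_0^\pi$ range over the open unit ball $W$ centered at $t\phi_i^\pi$. Then $\rho(u)=t\,y_i(u)+O(1)$, uniformly in $u$ and in $r_0^\pi\in W$. Fix $t$ so large that every worst-case model has $y_i<0$.

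For $r_0^\pi\in W$, take $\bar u$ as above and let $v=v_{\bar u}$. Soundness gives $\rho(\bar u)=\rho_{\mathcal U}$, so $y_i(\bar u)<0$. Obtain $u'$ from $\bar u$ by replacing its $i$-th block with any $(\theta',\xi')\in K_i$. Then $A_{u'}=A_{\bar u}-\gamma\phi_i^\pi(\theta'-\bar\theta_i)^\top$, and

$$A_{u'}A_{\bar u}^{-1}\phi_i^\pi=\lambda\phi_i^\pi,\qquad\lambda=1-\gamma\langle\theta'-\bar\theta_i,A_{\bar u}^{-1}\phi_i^\pi\rangle=\frac{\det A_{u'}}{\det A_{\bar u}}.$$

The determinant does not vanish on the connected set $\mathcal U$, so $\lambda>0$. Hence $y_i(u')=y_i(\bar u)/\lambda<0$. By (10),

$$0\le\rho(u')-\rho(\bar u)=y_i(u')\,g_i(u',v),$$

so $g_i(u',v)=0$. Thus $\xi+\gamma\langle\theta,v\rangle$ is constant over $(\theta,\xi)\in K_i$.

Since $K_i$ contains two distinct points, the vectors $v$ with this property form a Lebesgue null set $Z$. But $r_0^\pi=A_0v+\Omega(v)$, so the open set $W$ lies in the image of $Z$ under a Lipschitz map of $\mathbb R^{\mathcal S}$ to itself. Such an image is null, a contradiction. ∎

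## C R² MDPs

### C.1 Proof of Theorem 3

By Hölder's inequality and its equality case, the rows of $P^\pi$ range independently over the balls $b(s)B$. For a fixed $d$, the vector $(P^\pi)^\top d$ therefore ranges over $\langle b,|d|\rangle B$. Set

$$w_s=d_0(s)Db-\langle d_0,b\rangle De_s,\qquad\text{so that}\qquad\Lambda=\max_s\frac{\gamma N(w_s)}{d_0(s)}.$$

*(i)* For $k\in B$, the admissible choice $P^\pi=bk^\top$ has $\det A_u=(1-\gamma\langle k,Db\rangle)\det A_0$. Hence Asm. 1 implies $\gamma N(Db)<1$.

Conversely, assume both strict inequalities, and suppose that $A_uv=0$ with $v\neq0$. Then $v=\gamma DP^\pi v=\gamma N(v)Dx$ for some $x$ with $|x|\le b$. Thus $N(v)\ne0$ and $\gamma N(Dx)=1$. Since $N$ is even, we may change the sign of $x$ so that $\nu=\langle d_0,x\rangle/\langle d_0,b\rangle$ lies in $[0,1]$. Direct expansion gives

$$\sum_s(b(s)-x(s))\,w_s=\langle d_0,b\rangle\,(Dx-\nu Db).$$

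The coefficients on the left are nonnegative, and $\gamma N(w_s)\le\Lambda d_0(s)$. Hence $\gamma N(Dx-\nu Db)\le(1-\nu)\Lambda$. This yields the contradiction

$$1=\gamma N(Dx)\le\nu\,\gamma N(Db)+(1-\nu)\Lambda<1.$$

*(ii)* Let $d^k$ be the occupancy measure for $P^\pi=bk^\top$, with $k\in B$. It is the unique solution of $d=d_0+\gamma\langle b,d\rangle D^\top k$. Taking the inner product with $b$ and substituting back gives

$$d^k(s)=\frac{d_0(s)-\gamma\langle k,w_s\rangle}{1-\gamma\langle k,Db\rangle}. \tag{11}$$

The denominator is positive by (i), and the numerator is at least $d_0(s)(1-\Lambda\|k\|_p)$.

Assume $\Lambda\le1$, and take $u\in\mathcal U$ and $\tau\in[0,1]$. If $d=d_{\tau u}\ge0$, then $\tau(P^\pi)^\top d=\langle b,d\rangle k$ for some $k\in\tau B$, so $d=d^k$. By (11), this implies $d>0$ whenever $\tau\Lambda<1$. The continuous path $\tau\mapsto d_{\tau u}$ starts at $d_0>0$, so it cannot reach the boundary of the nonnegative orthant before $\tau=1$. Thus $d_u\ge0$, and $d_u>0$ if $\Lambda<1$.

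Let $u^*$ minimize $z_u(v)$ in every coordinate, so that $-z_{u^*}(v)=\Omega_{\mathrm R^2}(v)$. All occupancy measures are nonnegative, so $u^*\in M(v)$. Thm. 1 gives soundness. On the open positive orthant, $\Phi(\cdot,v)$ is linear with gradient $\Omega_{\mathrm R^2}(v)$. If $\Lambda<1$, that orthant contains $\mathcal O$, and Prop. 1(i) gives exactness.

*(iii)* Let $\Lambda>1$. By (11), there is a state $s$ such that $d(s)<0$ for some $d\in\mathcal O$. Since $d_0\in\mathcal O$, the coordinate $d(s)$ takes both signs on $\mathcal O$. Suppose that a sound regularizer exists. By Thm. 1, $\mathcal E$ is convex, and so is its projection $\mathcal O$.

Let $H=\{d:A_0^\top d-\mu_0\in L\}$, an affine space of dimension $\dim L\ge2$. By the opening observation,

$$\mathcal O=\{d\in H:f(d)\le0\},\qquad f(d)=\|A_0^\top d-\mu_0\|_p-\gamma\langle b,|d|\rangle.$$

The slice $\mathcal O\cap\{d(s)=0\}$ is a nonempty compact subset of $H\cap\{d(s)=0\}$, an affine space of dimension at least one. Let $d^*$ be a boundary point of the slice in that space. Then $f(d^*)=0$, and $d^*$ is a boundary point of $\mathcal O$ in $H$.

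By convexity, there is a nonzero linear form $\psi$ on the direction space of $H$ with $\psi(d-d^*)\le0$ for all $d\in\mathcal O$. Since $d(s)$ takes both signs on $\mathcal O$, the form $\psi$ is not a multiple of the $s$-th coordinate. Hence some direction $x$ of $H$ has $\psi(x)=0$ and $x(s)\ne0$.

We have $d^*\ne d_0$, so $A_0^\top d^*-\mu_0\neq0$. As $1<p<\infty$, the norm term of $f$ is differentiable at $d^*$. The one-sided directional derivatives therefore satisfy

$$f'(d^*;x)+f'(d^*;-x)=-2\gamma\sum_{s':\,d^*(s')=0}b(s')|x(s')|<0.$$

Consequently $f(d^*+\tau x)<0$ for some real $\tau$. This point is interior to $\mathcal O$ in $H$, yet it lies on the supporting hyperplane. This is a contradiction. ∎

### C.2 Proof of Corollary 2

Here $b=\alpha\mathbb 1$, so $Db$ is constant and $\langle d_0,b\rangle=\alpha/(1-\gamma)$. Since $N$ ignores constants, $N(Db)=0$ and

$$\Lambda=\gamma\alpha\max_s\frac{N(De_s)}{(1-\gamma)d_0(s)}.$$

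Let $R$ be the restarted kernel and $x=De_s$. From $x=e_s+\gamma P_0^\pi x$ and $\langle\mu_0,x\rangle=d_0(s)$, we get $Rx=x-e_s+(1-\gamma)d_0(s)\mathbb 1$. The vector

$$h=\frac{x(s)\mathbb 1-x}{(1-\gamma)d_0(s)}$$

thus satisfies $h(s)=0$ and $h(s')=1+Rh(s')$ for $s'\ne s$. Since $R$ is irreducible, these equations determine $h=h_s$. The formula follows. ∎

## D Planning

### D.1 Proof of Theorem 4

Let $\mathcal G_u(v)$ be the set of policies maximizing $T_u^\pi v$ in every state. Consider the correspondence

$$(\pi,u)\mapsto\mathcal G_u(v_u^\pi)\times M^\pi(v_u^\pi).$$

Its values are convex, and they are nonempty by Thm. 1. Its graph is closed, because it is defined by weak inequalities between continuous functions. Let $(\pi^*,u^*)$ be a fixed point and $v=v_{u^*}^{\pi^*}$.

By (6), $u^*$ is a worst-case model for $\pi^*$. For any stationary $\pi$, we have $T^\pi_{u^*}v\le T^{\pi^*}_{u^*}v=v$. Eq. (2) and $d^\pi_{u^*}\ge0$ then give $\rho(\pi,u^*)\le\langle\mu_0,v\rangle=\rho(\pi^*,u^*)$.

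If $\mathcal U$ is stochastic, $v$ solves the Bellman optimality equation of the ordinary MDP $u^*$. The inequality then extends to history-dependent policies (Puterman, 1994). ∎

### D.2 Proof of Theorem 5

Let $n=|\mathcal S|$. By Thm. 1, $\mathcal E$ and $\mathcal O$ are convex. Compute a rational $C$ with $|c_u|\le C-1$ on $\mathcal U$, and let $K=\mathcal E\cap\{c\le C\}$. Then $K$ is compact and convex, and

$$\rho_{\mathcal U}=\min_{(d,c)\in K}\ \langle d,r_0^\pi\rangle+c.$$

For fixed $(d,c)$, the conditions $u\in\mathcal U$, $A_u^\top d=\mu_0$ and $\langle d,r^\pi\rangle\le c\le C$ are linear in $u$. A linear program therefore decides membership in $K$. For a member, it also returns a model with $\rho(u)\le\langle d,r_0^\pi\rangle+c$. It remains to find the affine hull of $K$ and an inner ball.

By linear programming, find affinely independent vertices $u^0,\dots,u^J$ that span the affine hull of $\mathcal U$. The case $J=0$ is trivial. Otherwise define

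$$u(t)=u^0+\frac1J\sum_{j=1}^Jt_j(u^j-u^0),\qquad F(t)=\det(A_{u(t)})\,(1,d_{u(t)}).$$

We have $u(t)\in\mathcal U$ for $t\in[0,1]^J$. By Cramer's rule, $F$ extends to a polynomial map of degree at most $n$ on $\mathbb R^J$. A linear form that vanishes on $F([0,1]^J)$ thus vanishes on $F(\mathbb R^J)$, and hence at $(1,d_u)$ for every $u\in\mathcal U$. So $F([0,1]^J)$ spans a space of dimension $k+1$, where $k=\dim\mathcal O$. The total mass is fixed, so $k\le n-1$.

It follows that some minor of order $k+1$ of $[F(t^1),\dots,F(t^n)]$ is a nonzero polynomial of degree at most $n^2$. Draw all coordinates of $t^1,\dots,t^n$ independently and uniformly from $\{j/(3n^2):1\le j\le3n^2\}$. With probability at least $2/3$, this minor is nonzero. A maximal affinely independent subset of the sampled occupancy measures then spans a simplex $\Sigma\subseteq\mathcal O$ with the same affine hull as $\mathcal O$. Its vertices have polynomial bit size.

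In the affine coordinates defined by $\Sigma$, the set $K$ is full-dimensional and contains the product of the standard simplex with $[C-1,C]$. This gives an explicit inner ball. The coordinate change has polynomial bit size and $\|d_u\|_1=1/(1-\gamma)$, so we also obtain an outer radius of polynomial bit size. Optimization from membership returns an $\epsilon$-optimal point of $K$, and one more linear program returns the model. ∎

### D.3 Proof of Theorem 6

Let $G_k=\langle\mu_0,v_k\rangle$ and $g_i=g_i(u_k,v_k)$. Since $G_k$ is the optimal return of one model in $\mathcal U$, we have $G_k\ge\rho^*$. By (9), for all $\pi$ and $u$,

$$T_u^\pi v_k-v_k=(T^\pi_{u_k}v_k-v_k)+\sum_i\big(g_i(u,v_k)-g_i\big)\phi_i^\pi.$$

The first term is nonpositive, and it is zero for $\pi=\pi_k$.

Apply (2) at $(\pi_{k+1},u_{k+1})$, where the slacks $g_i(u_{k+1},v_k)$ vanish. Then apply it at $(\pi_k,u)$ with $u$ a worst-case model for $\pi_k$. This gives

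$$G_k-G_{k+1}\ge\sum_i\underline y_ig_i,\qquad G_k-\rho_{\mathcal U}(\pi_k)\le\sum_i\overline y_ig_i.$$

Hence $\eta\,(G_k-\rho_{\mathcal U}(\pi_k))\le G_k-G_{k+1}$. Using $\rho_{\mathcal U}(\pi_k)\le\rho^*\le G_{k+1}$, we obtain

$$G_{k+1}-\rho^*\le(1-\eta)(G_k-\rho^*),\qquad\rho^*-\rho_{\mathcal U}(\pi_k)\le\eta^{-1}(G_k-\rho^*).$$

The bound follows by induction. There are finitely many deterministic policies, so the gap is eventually zero. ∎

### D.4 Proof of Proposition 2

Let $(v,\zeta)$ be feasible for the $i$-th program, and let $(\pi,u)$ have nonnegative exposures. Since $d_u^\pi\ge0$,

$$y_i(\pi,u)-\langle\mu_0,v\rangle=\langle d_u^\pi,\phi_i^\pi-A_u^\pi v\rangle\ge\sum_jy_j(\pi,u)\big(\zeta_j+\gamma\langle\theta_j,v\rangle\big)\ge0. \tag{12}$$

Suppose that all programs have positive value. By (12), the pairs $(\pi,u)$ with nonnegative exposures are exactly those with positive exposures. They form an open and closed subset of a connected set. If this subset is nonempty, it is the whole set, and compactness gives $\underline y_i>0$ for all $i$.

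Conversely, suppose that all exposures are positive. Let $(\pi,u)$ minimize $y_i$, and set $v=(A_u^\pi)^{-1}\phi_i^\pi$. Under the kernel $P_0+P$, the policy $\pi$ minimizes the discounted cost $\phi_i$ from $\mu_0>0$, hence from every state. Therefore

$$v(s)\le\phi_i(s,a)+\gamma\langle(P_0+P)(\cdot|s,a),v\rangle\qquad\forall(s,a).$$

If $u'$ differs from $u$ only in block $j$, then

$$0\le y_i(\pi,u')-y_i(\pi,u)=\gamma\,y_j(\pi,u')\,\langle\theta_j'-\theta_j,v\rangle.$$

Thus $\zeta_j=-\gamma\langle\theta_j,v\rangle$ equals $\sigma_{K_j}(-\gamma v,0)$. The pair $(v,\zeta)$ is feasible and has objective $\underline y_i>0$. By (12), it is optimal. ∎
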